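# Universal Reliability Below the Critical Rate: When an Unknown Basis Makes Random Coding Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above a critical rate, the best error exponent of a classical-quantum channel with unknown output orientation is the sandwiched random-coding exponent. We prove converses that match this exponent below the critical rate. For every symmetric discrete memoryless channel written in an unknown basis, the reliability function equals Gallager's random-coding exponent at all rates, and two candidate bases already force this. The sandwiched exponent is also exact at all rates for any classical-quantum channel once a suitable input-independent state is appended to its output. For binary-input channels with full-rank outputs and a fixed composition, we give a single-letter condition that is necessary and sufficient for exactness at all sufficiently small rates. Finally, on any channel with sufficiently mixed outputs, a code that attains the sandwiched exponent universally has exactly that exponent in the worst orientation, except possibly in a narrow window of rates.

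***Introduction.*** — Random coding gives the optimal error exponent of a classical channel above the critical rate [1, 2]. At low rates expurgated codes do better, and the optimum is open even for the binary symmetric channel. Exact results there are rare. They include the zero-rate limit [2], an interval just below the critical rate for some binary symmetric channels [3], and the Poisson channel [4]. For known classical-quantum channels, the high-rate exponent is given by the Petz divergence [5, 6].

Watanabe, Hayashi, Matsuura and Cheng [7] studied a receiver who does not know the orientation of the output system. They showed that one code attains the sandwiched random-coding exponent on every channel, and that unitary-invariant decoders cannot exceed it above the critical rate. Related effects of symmetry occur in hypothesis testing [8–10]. Their converse is a sphere-packing bound, so it leaves the rates below the critical rate open. In the classical setting, universal decoding at low rates was taken up in [11, 12].

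One might expect this problem to be at least as hard as its channel-aware counterpart. We show that it can be solved in cases where the channel-aware problem is open. If two mutually unbiased bases are possible, a codeword written in the first has the same overlap with every codeword written in the second. No choice of codebook removes these collisions, and together they produce the straight-line part of the random-coding exponent.

***Coding with an unknown orientation.*** — Let $W:x\mapsto W_x$ map a finite alphabet $\mathcal X$ to states on a $d$-dimensional space $\mathcal H$. Let $P$ be a distribution of full support. Logarithms are natural, $I(P;W)$ is the Holevo information, and $W_{\mathbf x}=\bigotimes_iW_{x_i}$.

A code has $M$ codewords $\mathbf x_m$ of a common type $P_n\to P$ and a POVM $\{\Lambda_m\}$, with $n^{-1}\log M\to R>0$. Its average error is $P_e(W)$, and its exponent is $\operatorname{Exp}(W)=\liminf_n-\frac1n\log P_e(W)$. Put $W^U_x=UW_xU^\dagger$ and define
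$$E_{\rm inv}(R,P,W)=\sup_{\text{codes}}\ \inf_{U}\ \operatorname{Exp}(W^U).$$
The code may depend on $W$ but not on the unitary $U$. Call an operator *invariant* if it commutes with every $U^{\otimes n}$. By Lemma S.1, $E_{\rm inv}$ is also the best exponent of invariant decoders, the class considered in [7].

For $0<s\le1$ and a state $\sigma$, set
$$G_x=\sigma^{s/2}W_x\sigma^{s/2},\qquad f_x=\operatorname{Tr}G_x^{1/(1+s)},\qquad V_x=G_x^{1/(1+s)}/f_x,$$
$$\Phi(s,\sigma)=-(1+s)\sum_xP(x)\log f_x,\qquad E_0(s)=\min_\sigma\Phi(s,\sigma).$$
Thus $E_0(s)/s$ is the sandwiched Augustin information of order $1/(1+s)$. The sandwiched random-coding exponent is
$$\widetilde E_r(R,P,W)=\sup_{0<s\le1}\,[E_0(s)-sR].$$

A minimizer $\sigma$ at $s=1$ is called a *center*. We fix one, let $V$ be the corresponding ensemble, and put $R_c=I(P;V)$. The results of [7] give $E_{\rm inv}\ge\widetilde E_r$, with equality at high rates. Appendix A reproves the versions we use. Our new results concern $R\le R_c$.

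***Exact reliability at all rates.*** — A classical channel is *symmetric* in Gallager's sense [1] if its outputs split into blocks, within each of which the rows are permutations of one another, and likewise the columns. The binary symmetric and erasure channels are examples. We embed such a channel as diagonal states, and let $F$ be the direct sum of the Fourier matrices of the blocks. Write $E_r(R)$ for Gallager's random-coding exponent.

**Theorem 1 (All rates).**

(a) *Let $W$ be a symmetric classical channel. Every code sequence of rate $R>0$, with arbitrary codewords and decoders, satisfies*
$$\limsup_n-\tfrac1n\log\big[P_e(W)+P_e(W^F)\big]\le E_r(R).$$
*For uniform $P$, we have $E_{\rm inv}(R,P,W)=E_r(R)$ for all $R>0$.*

(b) *Let $W$ be any classical-quantum channel with center $\sigma$, and let $W\otimes\sigma$ be the channel $x\mapsto W_x\otimes\sigma$. Then $E_{\rm inv}(R,P,W\otimes\sigma)=\widetilde E_r(R,P,W)$ for all $R>0$.*

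The End Matters treat the binary symmetric channel, and Appendix B gives the general proof. Part (b) applies to any exponent formula that is universally attainable in every dimension and unchanged by rotations and by appending independent noise. Such a formula is at most $\widetilde E_r$ at every rate.

***A criterion at low rates.*** — We now leave the channel unmodified and allow noncommuting outputs. If all $W_x$ are positive definite, the center is unique and positive definite. Define
$$K_U(x,x')=\operatorname{Tr}\big[\sigma^{-1/2}V_x\sigma^{-1/2}\,UV_{x'}U^\dagger\big].$$
Call $U$ *unbiased* if it commutes with $\sigma$ and $K_U(x,x')=1$ for all $x,x'$.

**Theorem 2 (Low-rate dichotomy).** *Suppose every $W_x$ is positive definite.*

(a) *If $\mathcal X$ is binary and an unbiased unitary exists, then $E_{\rm inv}=\widetilde E_r$ at all sufficiently small $R>0$.*

(b) *If $\mathcal X$ is any finite alphabet and no unbiased unitary exists, then for some $c>0$ we have $E_{\rm inv}\ge\widetilde E_r+c$ at all sufficiently small $R>0$.*

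The proof is in Appendix C. For binary inputs the condition is easy to test. Write $V_x=\sigma+u(x)\Delta$, where $u$ has mean zero and variance one under $P$. For $U$ commuting with $\sigma$,
$$K_U(x,x')=1+\kappa(U)u(x)u(x'),\qquad \kappa(U)=\operatorname{Tr}\big[\sigma^{-1/2}\Delta\sigma^{-1/2}U\Delta U^\dagger\big].$$
These unitaries form a connected group, and $\kappa(\mathbb 1)\ge0$. So an unbiased unitary exists exactly when $\min\kappa\le0$. For a qubit with $\sigma=\operatorname{diag}(\sigma_0,\sigma_1)$ and $\sigma_0\ne\sigma_1$, this reads
$$\Delta_{00}^2\le2\sqrt{\sigma_0\sigma_1}\,|\Delta_{01}|^2.$$

Suppose $P$ is uniform and a unitary $Z$ exchanges $W_0$ and $W_1$. Uniqueness of the center gives $Z\sigma Z^\dagger=\sigma$ and $Z\Delta Z^\dagger=-\Delta$, so $\kappa(Z)\le0$. Part (a) therefore covers every full-rank binary-input symmetric classical-quantum channel with uniform input.

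***Universal codes on well-mixed channels.*** — A universal code must serve all channels, and not only the rotations of one. This lets us design the competing channel, so no symmetry of $W$ is needed.

**Theorem 3 (Well-mixed outputs).** *Put $p=\min_xP(x)$ and $\varepsilon=|\mathcal X|(|\mathcal X|-1)\|\sigma\|/p$. Assume $\varepsilon<1$ and $R_c+2\varepsilon<H(P)$. Suppose a code sequence has $\operatorname{Exp}(W')\ge\widetilde E_r(R,P,W')$ for every channel $W'$ with outputs on $\mathcal H$. Then*
$$\inf_U\operatorname{Exp}(W^U)=\widetilde E_r(R,P,W)\qquad\text{if }R\notin(R_c-\varepsilon,R_c].$$
*Inside this window, the left side exceeds the right by at most $\varepsilon$.*

For fixed $P$, the assumptions on $\varepsilon$ hold whenever $\max_x\|W_x\|$ is small compared with $H(P)-I(P;W)$. The proof, in Appendix D, builds a channel that signals through an observable about which $V$ says almost nothing.

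***Discussion.*** — Theorem 1(a) shows that an unknown orientation can cost reliability even when the outputs commute: for symmetric channels it removes the whole gain from expurgation. Several cases remain open. These are the intermediate rates and larger alphabets in Theorem 2(a), the value of $E_{\rm inv}$ in Theorem 2(b), and the window in Theorem 3.

## End Matters

All three low-rate converses use the following lemma. Its first part adapts the elementary inequality behind the Nussbaum–Szkoła bound [13].

**Lemma 4 (Collisions).** *On a space of dimension $t$, let $\Lambda_m\ge0$ with $\sum_m\Lambda_m\le\mathbb 1$, and let $0\le A_m,B_m\le\mathbb 1$, for $m=1,\dots,M$ with $M\ge2$.*

(i) *Let $C_1,C_2$ be disjoint sets of messages. If $0\le N\le\mathbb 1$ and $N\le\sum_{m\in C_2}B_m$, then*
$$\sum_{m\in C_1}\operatorname{Tr}[A_mN]\le2\sum_{m\in C_1}\operatorname{Tr}[(\mathbb 1-\Lambda_m)A_m]+2\sum_{m\in C_2}\operatorname{Tr}[(\mathbb 1-\Lambda_m)B_m].$$

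(ii) *Suppose that $\operatorname{Tr}A_m,\operatorname{Tr}B_m\ge a$, and that $\operatorname{Tr}[A_mN]=\operatorname{Tr}A_m\operatorname{Tr}N/t$ for every $N$ in the algebra generated by the $B_m$. Then*
$$\mathcal E:=\sum_m\operatorname{Tr}[(\mathbb 1-\Lambda_m)(A_m+B_m)]\ge\frac{(Ma)^2}{18(t+Ma)}.$$

*Proof.* (i) Insert $\mathbb 1=(\mathbb 1-\Lambda_m)+\Lambda_m$ between the square roots to get
$$\operatorname{Tr}[A_mN]=\|A_m^{1/2}N^{1/2}\|_2^2\le2\operatorname{Tr}[(\mathbb 1-\Lambda_m)A_m]+2\operatorname{Tr}[\Lambda_mN].$$
Sum over $C_1$, and use $\sum_{m\in C_1}\Lambda_m\le\mathbb 1-\Lambda_{m'}$ for each $m'\in C_2$.

(ii) Split the messages as evenly as possible, so that $|C_1||C_2|\ge2M^2/9$. Put $B=\sum_{C_2}B_m$ and $N=B(\mathbb 1+B)^{-1}$. Operator monotonicity of $y/(1+y)$ gives $2N\ge B_m$ for $m\in C_2$. Hence
$$2\operatorname{Tr}N\ge\sum_{m\in C_2}\operatorname{Tr}[\Lambda_mB_m]\ge|C_2|a-\mathcal E.$$
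Part (i) now gives $|C_1|a(|C_2|a-\mathcal E)\le4t\mathcal E$, and rearranging proves the claim. ∎

Take the binary symmetric channel with crossover probability $q$, so that $F$ is the Hadamard matrix. Let $A_m$ project onto the Hamming sphere of radius $r$ around $\mathbf x_m$, and let $B_m$ be its conjugate by $F^{\otimes n}$. The two bases are mutually unbiased, so (ii) applies. Since $W_{\mathbf x_m}\ge q^r(1-q)^{n-r}A_m$, every code obeys
$$P_e(W)+P_e(W^F)\ge\frac1{36}\binom nrq^r(1-q)^{n-r}\min\Big\{1,\,M2^{-n}\binom nr\Big\}.$$
Choose $r/n\to\sqrt q/(\sqrt q+\sqrt{1-q})$. Below the critical rate, the right side has exponent $\log2-2\log(\sqrt q+\sqrt{1-q})-R=E_r(R)$.

## Appendix A: Preliminaries

Throughout, $\sigma_n=\sigma^{\otimes n}$, and "poly" is a factor bounded by a polynomial in $n$. Asymptotic inequalities are meant for large $n$. A bar denotes the Haar twirl over $U^{\otimes n}$. By Schur–Weyl duality, invariant operators commute with $g^{\otimes n}$ for every matrix $g$.

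Hölder's inequality shows that $f_x\le1$ and that $\Phi$ is nondecreasing in $s$. The function $f_x=\operatorname{Tr}(W_x^{1/2}\sigma^sW_x^{1/2})^{1/(1+s)}$ is concave in $\sigma$, so $\Phi(s,\cdot)$ is convex. For $s=1$ and $W_x>0$, this concavity is strict and the inward derivative at a singular $\sigma$ is infinite. The center is then unique and positive definite. We also use data processing for sandwiched divergences of order at least $1/2$ [17].

### A.1 Reduction to invariant decoders

The next lemma extends the fixed-phase lemma of [7] to $U(d)$ by the same method.

**Lemma S.1.** *Twirling the decoders of a code sequence gives a sequence whose exponent on $W$ is at least the original $\inf_U\operatorname{Exp}(W^U)$.*

*Proof.* Parametrize $U(d)$ by $k$ angles $\theta$, using Givens rotations and phases. Then $p_n(\theta)=P_e(W^{U(\theta)})\in[0,1]$ is a trigonometric polynomial of degree at most $2n$ in each angle. So $p_n=|F_n(e^{i\theta})|$ for a polynomial $F_n$ of degree at most $4n$ in each variable.

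Fix $0<\gamma<\inf_U\operatorname{Exp}(W^U)$. The measure of $\{p_n>e^{-n\gamma}\}$ tends to zero. On the torus $|z_j|=r<1$ the Poisson kernel is bounded, so subharmonicity gives $\log|F_n(z)|\le-n\gamma(1-o(1))$ there. Cauchy's estimates give
$$\max p_n\le(4n+1)^kr^{-4nk}e^{-n\gamma(1-o(1))}.$$
The twirled error is at most $\max p_n$. Let $n\to\infty$ and then $r\to1$. ∎

### A.2 Universal operators and achievability

Let $\mathsf P_\lambda$ be the Schur–Weyl projectors, and $d_\lambda$ the dimensions of the corresponding symmetric-group representations. Put $\omega=\sum_\lambda\mathsf P_\lambda/d_\lambda$. Let $\omega_{\mathbf x}$ be the tensor product of these operators over the sets of positions on which $\mathbf x$ is constant. They are versions of Hayashi's universal states [14].

Both are invariant and have trace at most poly. The operator $\omega$ commutes with invariant operators and with permutation-symmetric ones. The operator $\omega_{\mathbf x}$ commutes with operators fixed by the stabilizer of $\mathbf x$.

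Counting eigenvalue multiplicities gives $X\le(\operatorname{Tr}X)\omega$ for permutation-symmetric $X\ge0$. Likewise, $X\le(\operatorname{Tr}X)\omega_{\mathbf x}$ and $\|X\|\le\operatorname{Tr}[\omega_{\mathbf x}X]$ for $X\ge0$ fixed by the stabilizer. Finally,
$$\omega^s\le\mathrm{poly}\int(\sigma'^{\,s})^{\otimes n}d\mu_n(\sigma'),\qquad\operatorname{Tr}[\omega_{\mathbf x}^{-s}G_{\mathbf x}]\le\prod_if_{x_i}^{1+s}.\tag{1}$$
Here $\mu_n$ is the law of a Haar-rotated $\operatorname{diag}(\lambda/n)$ with $\lambda$ uniform. The first bound follows from the highest-weight term and $d_\lambda\ge e^{nH(\lambda/n)}/\mathrm{poly}$. The second follows letter by letter from
$$\sum_\lambda d_\lambda^{1+s}\operatorname{Tr}\pi_\lambda(G)\le\Big(\sum_\lambda d_\lambda\operatorname{Tr}\pi_\lambda(G)^{1/(1+s)}\Big)^{1+s},$$
where $\pi_\lambda$ is the irreducible representation of $GL(d)$.

**Proposition S.2 (cf. [7, Theorem 2]).** *For given $R,P,d$, one code sequence with invariant decoders has $\operatorname{Exp}(W)\ge\widetilde E_r(R,P,W)$ for all $W$.*

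*Proof.* We use the quotient $X/Y=\int_0^\infty(Y+t)^{-1}X(Y+t)^{-1}dt$, as in [15, 16]. Operator concavity of the logarithm gives
$$X/(X+Y)\le\log(X+Y)-\log Y\le X/Y.\tag{2}$$
Draw the codewords independently from the type class, and put $\Lambda_m=\omega_{\mathbf x_m}/\sum_{m'}\omega_{\mathbf x_{m'}}$. Fix a word $\mathbf x$ of that type. Let $Y$ be the average of the permuted operators $\mathbb 1-\Lambda_m$, over $m$ and over all permutations taking $\mathbf x_m$ to $\mathbf x$.

Then $P_e(W)=\operatorname{Tr}[YW_{\mathbf x}]$, and $Y$ commutes with $\omega$ and $\omega_{\mathbf x}$. From (2), $\mathbb E\,\omega_{\mathbf x_{m'}}\le\mathrm{poly}\cdot\omega$ and $Y\le\mathbb 1$, we get
$$\mathbb EY\le\mathrm{poly}\cdot\Xi,\qquad\Xi=\min\{1,M\omega\omega_{\mathbf x}^{-1}\}.$$
Some codebook therefore has $\|\Xi^{-1}Y\|\le\operatorname{Tr}[\omega_{\mathbf x}\Xi^{-1}Y]\le\mathrm{poly}$. For this codebook, $Y\le\mathrm{poly}\cdot M^s\omega^s\omega_{\mathbf x}^{-s}$ for every $s\in(0,1]$. Now (1) gives $P_e(W)\le M^se^{-nE_0(s)+o(n)}$. ∎

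### A.3 Change of measure

**Lemma S.3.** *If $\sigma$ minimizes $\Phi(s,\cdot)$, then $\sum_xP(x)V_x=\sigma$.*

*Proof.* For Hermitian $X$, let $\sigma_t$ be the state with $\sigma_t^s\propto\sigma^{s/2}e^{2tX}\sigma^{s/2}$. Then
$$\Phi(s,\sigma_t)=-(1+s)\sum_xP(x)\log\operatorname{Tr}(e^{tX}G_xe^{tX})^{\frac1{1+s}}+s\log\operatorname{Tr}(e^{tX}\sigma^se^{tX})^{\frac1s}.$$
The derivative at zero is $2\operatorname{Tr}[X(\sigma-\sum_xP(x)V_x)]$, and it must vanish. ∎

For such a minimizer, put
$$S=S(\sigma),\qquad S_V=\sum_xP(x)S(V_x),\qquad I_V=S-S_V,\qquad D=E_0(s)-sI_V.$$
At the center, $I_V=R_c$ and $D+R_c=E_0(1)$.

Given $\delta>0$, let $T$ be the spectral projector of $\sigma_n$ for eigenvalues within $e^{-n(S\pm\delta)}$. Let $\Pi_{\mathbf x}$ be that of $V_{\mathbf x}$ for eigenvalues within $e^{-n(S_V\pm\delta)}$. If the type of $\mathbf x$ tends to $P$, both have $V_{\mathbf x}$-probability tending to one, by Lemma S.3 and the law of large numbers. Consequently
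$$\tfrac12e^{n(S-\delta)}\le\operatorname{Tr}T\le e^{n(S+\delta)},\qquad\tfrac12e^{n(S_V-\delta)}\le\operatorname{Tr}[T\Pi_{\mathbf x}]\le\operatorname{Tr}\Pi_{\mathbf x}\le e^{n(S_V+\delta)}.\tag{3}$$

An invariant $Y\ge0$ commutes with $\sigma_n$. Restricting to the support of $\sigma_n$ and using $G_x=(f_xV_x)^{1+s}$ gives
$$\operatorname{Tr}[YW_{\mathbf x}]\ge e^{-nE_0(s)-o(n)}\operatorname{Tr}[Y\sigma_n^{-s}V_{\mathbf x}^{1+s}].\tag{4}$$
We have $Y\sigma_n^{-s}\ge e^{ns(S-\delta)}YT$ and $V_{\mathbf x}^{1+s}\ge e^{-n(1+s)(S_V+\delta)}\Pi_{\mathbf x}$. Hence
$$\operatorname{Tr}[YW_{\mathbf x}]\ge e^{-n(D+S_V+4\delta)}\operatorname{Tr}[Y\,T\Pi_{\mathbf x}T].\tag{5}$$

**Proposition S.4 (cf. [7, Theorem 1]).** *If $R>R_c$, then $E_{\rm inv}=\widetilde E_r$.*

*Proof.* Take invariant decoders. Since $\sum_m\operatorname{Tr}[\Lambda_mT\Pi_{\mathbf x_m}T]\le\operatorname{Tr}T$, equations (3) and (5) give $\operatorname{Exp}(W)\le D$ whenever $I_V<R$.

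Over any interval $[s_0,1]$ with $s_0>0$, the minimizing pairs $(s,\sigma)$ form a compact set with nonempty convex fibers. This set is connected, and $I_V$ is continuous on it. If some pair has $I_V\ge R$, we may let $I_V\uparrow R$ and obtain $\operatorname{Exp}(W)\le\widetilde E_r$. Otherwise $\operatorname{Exp}(W)\le E_0(s)\le s\log d$ for all $s$, so the exponent is zero. Lemma S.1 and Proposition S.2 finish the proof. ∎

## Appendix B: Exactness at all rates (Proof of Theorem 1)

### B.1 Symmetric classical channels

Let $P$ be uniform. By data processing, diagonal $\sigma$ suffice in $E_0(s)$. Jensen's and Hölder's inequalities then bound $E_0(s)$ below by Gallager's function. Equality holds at
$$\sigma(y)\propto\Big(\sum_xW(y|x)^{1/(1+s)}\Big)^{1+s},$$
which is constant on each block and makes $f_x$ independent of $x$. Thus $\widetilde E_r=E_r$, and Proposition S.2 gives achievability.

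For the converse, note that the rows of $V$ are permutations of one another within each block. So (3) holds for every word $\mathbf x$. All operators are diagonal, so (5) becomes the operator inequality
$$W_{\mathbf x_m}\ge e^{-n(D+S_V+4\delta)}A_m,\qquad A_m=T\Pi_{\mathbf x_m}.$$
The same holds for $W^F$ with $B_m=F^{\otimes n}A_mF^{\dagger\otimes n}$.

The projector $T$ is a sum of projectors $T_{\mathbf j}$ onto sequences $\mathbf j$ of blocks. Put $t_{\mathbf j}=\operatorname{Tr}T_{\mathbf j}$ and $a_{\mathbf j}=\operatorname{Tr}[T_{\mathbf j}A_m]$. The latter does not depend on $m$. The two bases are mutually unbiased on the range of each $T_{\mathbf j}$.

Compress the POVM to each range and apply Lemma 4(ii). Summing with the Cauchy–Schwarz inequality gives
$$\mathcal E\ge\sum_{\mathbf j}\frac{(Ma_{\mathbf j})^2}{18(t_{\mathbf j}+Ma_{\mathbf j})}\ge\frac{(Ma)^2}{18(\operatorname{Tr}T+Ma)},\qquad a=\operatorname{Tr}A_m.$$
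Use (3) and let $\delta\to0$. The limit superior in the theorem is then at most
$$E_0(s)-sI_V+(I_V-R)_+.\tag{6}$$
If $R\le R_c$, take $s=1$. Otherwise, continuity in $s$ leaves two cases. Either some $s$ has $I_V=R$, or $I_V<R$ for all $s$ and we let $s\to0$. In every case the resulting bound is at most $E_r(R)$. ∎

### B.2 Appending the center

Data processing shows that $W\otimes\sigma$ has the same $E_0$ as $W$. It has center $\sigma\otimes\sigma$, with ensemble $V_x\otimes\sigma$ and the same $R_c$. By Appendix A, it remains to bound invariant decoders at rates $R\le R_c$. Put
$$A_m=T\Pi_{\mathbf x_m}T\otimes T,\qquad B_m=T\otimes T\Pi_{\mathbf x_m}T.$$

The decoder commutes with $(\sigma\otimes\mathbb 1)^{\otimes n}$ and $(\mathbb 1\otimes\sigma)^{\otimes n}$, and hence with $T\otimes T$. It also commutes with the swap of the two factors. The derivation of (5) therefore gives
$$2MP_e\ge e^{-n(D+S_V+S+8\delta)}\mathcal E.$$

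On the range of $T\otimes T$, the two families act on different tensor factors. Lemma 4(ii) applies with $t=(\operatorname{Tr}T)^2$ and $a=\frac12e^{n(S_V-\delta)}\operatorname{Tr}T$. This gives (6) with $s=1$, which equals $E_0(1)-R\le\widetilde E_r$. ∎

## Appendix C: The low-rate dichotomy (Proof of Theorem 2)

Here $s=1$ and $E_0=E_0(1)$.

For part (a) we may assume $\Delta\ne0$, since otherwise $R_c=0$. Every joint distribution with both marginals $P$ has the form
$$Q_\rho(x,x')=P(x)P(x')\big(1+\rho u(x)u(x')\big).$$
Its mutual information $\iota(\rho)$ increases on $[0,1]$. The *correlation* of two words is $n^{-1}\sum_iu(x_i)u(x_i')$.

Put $\kappa_1=\kappa(\mathbb 1)\in(0,1)$. By hypothesis and connectedness, $\kappa$ takes every value in $[0,\kappa_1]$.

### C.1 Subspaces with bounded multiplicity

Let $b=\frac12\operatorname{Tr}\Delta^2$. Let $\Gamma_{\mathbf x}$ be the spectral projector $\{\sum_iu(x_i)\Delta_i\ge nb\}$, where $\Delta_i$ acts on position $i$. Under the ensemble $P(x)V_x$, the observable $u(x)\Delta$ has mean $2b$. Hoeffding's inequality gives $c_1>0$ with
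$$\mathbb E_{\mathbf x\sim P^n}\operatorname{Tr}[V_{\mathbf x}(\mathbb 1-\Gamma_{\mathbf x})]\le e^{-2nc_1}.$$

Let $\mathcal P_{\mathbf x}$ be the pinching by $V_{\mathbf x}$, and define
$$\widehat\Pi_{\mathbf x}=\Pi_{\mathbf x}\,\{\mathcal P_{\mathbf x}(\mathbb 1-\Gamma_{\mathbf x})\le e^{-nc_1}\}.$$
This projector commutes with $V_{\mathbf x}$. By Markov's and Hoeffding's inequalities, $\mathbb E\operatorname{Tr}[V_{\mathbf x}(\mathbb 1-\widehat\Pi_{\mathbf x})]$ is exponentially small. Set $\rho_0=\min\{\kappa_1,\,b^2/(2\|\Delta\|^2)\}$. Neither $c_1$ nor $\rho_0$ depends on $\delta$.

**Lemma S.5.** *If $R<c_1$ and all pairs of distinct messages have correlation at most $\rho_0$, then $\|\sum_m\widehat\Pi_{\mathbf x_m}\|\le L$ for a constant $L\ge1$.*

*Proof.* The $\Gamma_{\mathbf x}$ commute. Suppose a joint eigenvector of the $\Delta_i$ lies in $l$ of the $\Gamma_{\mathbf x_m}$. Sum the $l$ defining inequalities and apply Cauchy–Schwarz, as in the Johnson bound. This gives $l^2b^2\le\|\Delta\|^2(2l+l^2\rho_0)$, so $l\le4\|\Delta\|^2/b^2$.

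The pinching inequality gives $\|\widehat\Pi_{\mathbf x}(\mathbb 1-\Gamma_{\mathbf x})\|^2\le\mathrm{poly}\cdot e^{-nc_1}$. Hence $\widehat\Pi_{\mathbf x}\le2\Gamma_{\mathbf x}+\mathrm{poly}\cdot e^{-nc_1}\mathbb 1$. Sum over the code. ∎

### C.2 The overlap of two codewords

A prime on an operator denotes conjugation by $U^{\otimes n}$.

**Lemma S.6.** *Let $U$ commute with $\sigma$, with $\kappa(U)=\rho$. Suppose the joint type of $(\mathbf x,\mathbf z)$ tends to $Q_\rho$. For $\Theta\in\{\mathbb 1,T\}$, the operator*
$$\widehat\Psi=\widehat\Pi_{\mathbf x}V_{\mathbf x}^{1/2}\,\Theta\sigma_n^{-1/2}\,V_{\mathbf z}'^{1/2}\widehat\Pi'_{\mathbf z}$$
*satisfies $\|\widehat\Psi\|_2^2\ge e^{n\iota(\rho)-o(n)}$.*

*Proof.* The untruncated operator $\Psi=V_{\mathbf x}^{1/2}\sigma_n^{-1/2}V_{\mathbf z}'^{1/2}$ has
$$\|\Psi\|_2^2=\prod_iK_U(x_i,z_i)=e^{n\iota(\rho)+o(n)}.$$

Now draw the two words independently from $P^n$. Then $\mathbb EV_{\mathbf x}=\mathbb EV'_{\mathbf z}=\sigma_n$. Inserting the three projectors one at a time gives
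$$\mathbb E\|\Psi-\widehat\Psi\|_2^2\le6\,\mathbb E\operatorname{Tr}[V_{\mathbf x}(\mathbb 1-\widehat\Pi_{\mathbf x})]+3\operatorname{Tr}[\sigma_n(\mathbb 1-\Theta)],$$
which is exponentially small.

The norm depends only on the joint type, and our joint type has probability $e^{-n\iota(\rho)-o(n)}$. So, for our pair, $\|\Psi-\widehat\Psi\|_2$ is exponentially smaller than $\|\Psi\|_2$. ∎

### C.3 Proof of part (a)

Let $R<\min\{c_1,\iota(\rho_0),R_c\}$. Suppose that invariant decoders have $\operatorname{Exp}(W)>E_0-R$. Discard half the messages, so that each remaining error is at most $2P_e$.

*Step 1: eventually all correlations are at most $\rho_0$.* Otherwise, along a subsequence, two codewords $\mathbf x,\mathbf z$ have joint type tending to $Q_\rho$ with $\rho\ge\rho_0$.

Let $U$ commute with $\sigma$. Suppose projectors $\Pi,\Pi'$ satisfy $V_{\mathbf x}^2\ge v^2\Pi$ and $V_{\mathbf z}'^2\ge v^2\Pi'$, where $v=e^{-n(S_V+\delta)}$. For each eigenvalue $\mu$ of $\sigma_n$, with eigenprojector $T_\mu$, apply Lemma 4(i) to these two messages with $A=T_\mu\Pi T_\mu$ and $N=B=T_\mu\Pi'T_\mu$. Multiply by $v^2/\mu$, sum over $\mu$, and use (4) and invariance. There are only polynomially many $\mu$, so
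$$e^{nE_0+o(n)}P_e\ge v^2\sum_\mu\mu^{-1}\|\Pi T_\mu\Pi'\|_2^2\ge\frac{v^2}{\mathrm{poly}}\|\Pi\sigma_n^{-1/2}\Pi'\|_2^2.\tag{7}$$

There are three cases.

- **$\rho\le\kappa_1$.** Choose $\kappa(U)=\rho$, and take the projectors of Lemma S.6 with $\Theta=\mathbb 1$. The right side of (7) is at least $e^{n(\iota(\rho)-4\delta)-o(n)}$.
- **$\kappa_1<\rho<1$.** Write $Q_\rho=\gamma Q_1+(1-\gamma)Q_{\kappa_1}$ and take $U=\mathbb 1$. Set aside $n'=\gamma n+o(n)$ positions on which the words agree and have type tending to $P$. Use Lemma S.6 on the other positions, and the typical projector $\Pi$ on these. By (3),
$$\|\Pi\sigma_{n'}^{-1/2}\Pi\|_2^2\ge\frac{(\operatorname{Tr}[\Pi\sigma_{n'}^{-1/2}])^2}{\operatorname{Tr}\Pi}\ge\tfrac14e^{n'(S+S_V-4\delta)}.$$
With the product projectors, the right side of (7) is at least $e^{n(\gamma R_c+(1-\gamma)\iota(\kappa_1)-6\delta)-o(n)}$.
- **$\rho=1$.** The words differ in $o(n)$ positions. Full rank gives $W_{\mathbf x}\le e^{o(n)}W_{\mathbf z}$, so the exponent is zero.

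Taking $Y=\mathbb 1$ in (5) shows that $R_c\le E_0$. So, as $\delta\to0$, each case gives $\operatorname{Exp}(W)\le E_0-\min\{\iota(\rho_0),R_c\}$. This is a contradiction.

*Step 2: the collisions add up.* Since $\|\sum_mu(\mathbf x_m)\|^2\ge0$, the average correlation of distinct messages is at least $-2/(M-1)$. Correlations are bounded, so a fraction $\Omega(1/n)$ of the pairs have correlation at least $-1/n$. One such joint type is shared by $M^2/\mathrm{poly}$ ordered pairs. Some bipartition places a quarter of these pairs in $C_1\times C_2$.

Along a subsequence, this joint type tends to $Q_\rho$ with $0\le\rho\le\rho_0$. Choose $\kappa(U)=\rho$, and put
$$C=\big(e^{-n(S+\delta)}\sigma_n^{-1}\big)^{1/4}T,\qquad A_m=e^{n(S_V-\delta)}\,CV_{\mathbf x_m}\widehat\Pi_{\mathbf x_m}C,\qquad B_m=A_m'.$$
Then $0\le C\le T$ and $A_m\le C\widehat\Pi_{\mathbf x_m}C$. By Lemma S.5, $N=L^{-1}\sum_{C_2}B_m$ is admissible in Lemma 4(i). By Lemma S.6 with $\Theta=T$, each selected pair has
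$$\operatorname{Tr}[A_mB_{m'}]=e^{n(2S_V-S-3\delta)}\|\widehat\Psi\|_2^2\ge e^{n(2S_V-S-4\delta)}.$$

For invariant $Y\ge0$ we have $\operatorname{Tr}[YB_m]=\operatorname{Tr}[YA_m]\le\operatorname{Tr}[Y\,T\Pi_{\mathbf x_m}T]$. Lemma 4(i) and (5) now give
$$P_e\ge M e^{-n(D+R_c+9\delta)}=Me^{-n(E_0+9\delta)}.$$
For small $\delta$ this contradicts our supposition. Hence $E_{\rm inv}\le E_0-R\le\widetilde E_r$, and Proposition S.2 gives equality. ∎

### C.4 Proof of part (b)

Use the invariant decoder $\Lambda_m=\overline W_{\mathbf x_m}^{1/2}/\sum_{m'}\overline W_{\mathbf x_{m'}}^{1/2}$, a quotient measurement of the kind used in [6]. By (2), the error of message $m$ is at most
$$\sum_{m'\ne m}\operatorname{Tr}\big[\overline W_{\mathbf x_m}^{1/2}\,\overline W_{\mathbf x_{m'}}^{1/2}\big].\tag{8}$$

Fix pairs $(\mathbf x,\mathbf z)$ of type $P_n$ whose joint type tends to $P\times P$. For permutation-covariant families $X,Y$ of positive invariant operators, put
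$$\langle X,Y\rangle=\operatorname{Tr}[\omega^{-1}X_{\mathbf x}Y_{\mathbf z}].$$
This form is nonnegative and monotone in both arguments. A fraction $e^{-o(n)}$ of the type class has the same joint type with $\mathbf x$ as $\mathbf z$ has. The average of $Y$ over the type class is at most $(\operatorname{Tr}Y)\omega$. Therefore
$$\langle X,Y\rangle\le e^{o(n)}\operatorname{Tr}X\operatorname{Tr}Y.\tag{9}$$

*Step 1: $\langle\overline V,\overline V\rangle$ is exponentially small.* For any unitary $U$, define
$$g_a(U)=aS+\sum_{x,x'}P(x)P(x')\log\operatorname{Tr}\big[\sigma^{\frac{a-1}2}V_x\sigma^{\frac{a-1}2}UV_{x'}U^\dagger\big].$$
Jensen's inequality gives $g_0(U)\le0$, with equality only when $K_U\equiv1$. At such a $U$, the derivative in $a$ at zero is $S+\operatorname{Tr}[U\sigma U^\dagger\log\sigma]$. This is minus the relative entropy of $U\sigma U^\dagger$ with respect to $\sigma$. It is negative, because $U$ is not unbiased and so cannot commute with $\sigma$. Compactness gives $a\in(0,1)$ and $\gamma>0$ with $g_a\le-2\gamma$ everywhere.

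Let $\Omega$ project onto the blocks with $d_\lambda\le e^{n(S+\gamma)}$. Since $\sigma_n\le\omega$, we have $\Omega\omega^{-1}\le e^{na(S+\gamma)}\sigma_n^{a-1}$. Both sides commute with $\overline V_{\mathbf z}$, so
$$\langle\Omega\overline V,\overline V\rangle=\operatorname{Tr}[\Omega\omega^{-1}\overline V_{\mathbf z}V_{\mathbf x}]\le e^{na(S+\gamma)}\operatorname{Tr}\big[\overline V_{\mathbf z}\sigma_n^{\frac{a-1}2}V_{\mathbf x}\sigma_n^{\frac{a-1}2}\big]\le e^{-n\gamma+o(n)}.$$

Outside $\Omega$, the eigenvalues of $\sigma_n$ are below $e^{-n(S+\gamma)}$. So $\operatorname{Tr}[(\mathbb 1-\Omega)V_{\mathbf x}]\le e^{o(n)}\operatorname{Tr}[(\mathbb 1-\Omega)\sigma_n]$ is exponentially small. Equation (9) handles this remainder.

*Step 2: domination by $\overline V$.* The operators $\omega$, $\omega_{\mathbf x}$ and $\overline W_{\mathbf x}$ commute. Put
$$\tau_{\mathbf x}=e^{nE_0}\omega_{\mathbf x}^{-1}\omega\overline W_{\mathbf x},\qquad\xi_{\mathbf x}=(\omega_{\mathbf x}\tau_{\mathbf x})^{1/2}.$$
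Write $G_x^{\sigma'}=\sigma'^{1/2}W_x\sigma'^{1/2}$. Testing (1) against positive invariant operators gives
$$\omega\overline W_{\mathbf x}\le\mathrm{poly}\int\overline{G^{\sigma'}_{\mathbf x}}\,d\mu_n(\sigma').$$
The second bound in (1) then gives $\operatorname{Tr}\tau\le e^{o(n)}$.

Fix $\delta>0$. By full rank, $G_x^{\sigma'}\le e^{\delta/3}G_x^\sigma$ for $\sigma'$ in a neighborhood of $\sigma$. Moreover,
$$G^\sigma_{\mathbf x}=e^{-nE_0+o(n)}V_{\mathbf x}^2\le e^{-nE_0+o(n)}\omega_{\mathbf x}V_{\mathbf x}.$$
Outside the neighborhood, uniqueness of the center gives $\Phi(1,\sigma')\ge E_0+c_2$ for some $c_2>0$. Splitting the integral shows that $\tau\le e^{n\delta/2}\overline V+N_0$, where $N_0\ge0$ and $\operatorname{Tr}N_0\le e^{-nc_2/2}$.

For every $\eta>0$ we have $\xi_{\mathbf x}\le\eta\omega_{\mathbf x}+\tau_{\mathbf x}/\eta$. Take first $\eta=1$, and then $\eta=e^{-n\min\{\delta/2,c_2/4\}}$. This gives
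$$\operatorname{Tr}\xi\le e^{o(n)},\qquad\xi\le e^{n\delta}\overline V+N_\delta,\tag{10}$$
where $N_\delta$ is a covariant family of positive invariant operators with exponentially small trace.

*Step 3: conclusion.* Step 1, (9) and (10) with small $\delta$ show that $\langle\xi,\overline V\rangle$ is exponentially small. Repeating this in the second argument with a smaller $\delta$ gives $c>0$ with
$$e^{nE_0}\operatorname{Tr}\big[\overline W_{\mathbf x}^{1/2}\overline W_{\mathbf z}^{1/2}\big]=\langle\xi,\xi\rangle\le e^{-3nc}.$$

Any pair with joint type within $\eta$ of $P\times P$ differs from a permutation of $(\mathbf x,\mathbf z)$ in $O(\eta)n$ letters. By full rank and operator monotonicity of the square root, the bound holds for all such pairs with $e^{-2nc}$, once $\eta$ is small.

Gilbert's greedy construction gives codes containing only such pairs at every sufficiently small rate. If also $R<c$, then (8) gives $\operatorname{Exp}(W)\ge E_0+c\ge\widetilde E_r+c$. ∎

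## Appendix D: Well-mixed channels (Proof of Theorem 3)

We first justify the remark after the theorem. We have $R_c\le E_0(1)\le I(P;W)\le H(P)$, and so $f_x^2\ge e^{-H(P)/p}$. Also $V_x\le\|W_x\|^{1/2}\sigma^{1/2}/f_x$. Averaging over $x$ gives $\|\sigma\|\le e^{H(P)/p}\max_x\|W_x\|$.

By Lemma S.1, twirling preserves the hypothesis on the code. So we may assume invariant decoders. By Proposition S.4 we may assume $R\le R_c$. It suffices to prove
$$\operatorname{Exp}(W)\le E_0(1)-R+(R+\varepsilon-R_c)_+.\tag{11}$$

### D.1 A nearly uninformative observable

Let $y$ run over an eigenbasis of the support of $\sigma$, with eigenvalues $\sigma(y)$. Put $v(y|x)=\langle y|V_x|y\rangle$. As in fair division [18], consider the stochastic matrices $\varphi(z|y)$, $z\in\mathcal X$, with
$$\sum_yv(y|x)\varphi(z|y)=P(z)\qquad\text{for all }x,z.$$
This polytope contains $\varphi(z|y)=P(z)$. It has at most $|\mathcal X|(|\mathcal X|-1)$ independent equality constraints besides normalization. We fix a vertex $\varphi$. It is deterministic outside a set $\mathcal Y_0$ of at most that many points, whose mass is $\beta=\sigma(\mathcal Y_0)\le p\varepsilon<p$.

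Let $Z(y)$ be $y$ itself on $\mathcal Y_0$, and the letter selected by $\varphi$ elsewhere. Compare the conditional laws of $Z$ with the measure that gives weight $P(z)$ to letters and $\sigma(y)$ to points of $\mathcal Y_0$. This measure has mass $1+\beta$. The likelihood ratios are at most $1$ on letters and $1/p$ on $\mathcal Y_0$. Under $P(x)v(y|x)$ this gives
$$I(X;Z)\le\beta\log(1/p)+\log(1+\beta)\le\varepsilon.\tag{12}$$

For $t\in[0,1]$, define
$$\ell_t(y|z)=(1-t)\frac{\varphi(z|y)}{P(z)}+t,\qquad\tau_t(y|z)=\sigma(y)\ell_t(y|z).$$
Then $\sum_yv(y|x)\ell_t(y|z)=1$, and $\ell_t$ depends on $y$ only through $Z(y)$.

The mutual information $I(P;\tau_t)$ is continuous and convex in $t$. It is at least $H(P)-\beta\log|\mathcal X|\ge H(P)-\varepsilon$ at $t=0$, and it vanishes at $t=1$. Because $\beta<p$, each letter is selected by some $y\notin\mathcal Y_0$. The rows of $\tau_t$ are therefore linearly independent for $t<1$.

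### D.2 Typical pairs of codewords are independent

Choose $t_0<1$ with $I(P;\tau_{t_0})=R$. For $t<t_0$, the random-coding exponent of $\tau_t$ is positive, so the code has vanishing error on it.

Fix $m$, send a uniform message $m'$ through $\tau_t$, and let $Q$ be the joint type of $(\mathbf x_m,\mathbf x_{m'})$. Write $I_Q$ for information under $Q(x,x')\tau_t(y|x')$. The variable $Q$ has entropy $O(\log n)$. Fano's inequality and concavity of mutual information in the input give
$$R-o(1)\le\tfrac1nI(m';Y^n|Q)\le\mathbb E\,I_Q(X';Y|X)=I(P_n;\tau_t)-\mathbb E\,I_Q(X;Y).$$

The channel $\tau_{t_0}$ is a degradation of $\tau_t$. Letting $t\uparrow t_0$ shows that $\mathbb E\,I_Q(X;Y)\to0$ for $\tau_{t_0}$, uniformly in $m$. By linear independence, this information vanishes only at product distributions $Q$. Compactness then gives $Q\to P\times P$ in probability.

### D.3 The competing channel

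Choose $J$ with $\max\{R_c,R+\varepsilon\}<J<H(P)-\varepsilon$. Choose $t\in(0,1)$ with $I(P;\tau_t)=J$, and write $\ell=\ell_t$. Define
$$W'(y|z)=\sigma(y)\ell(y|z)^2/c_z,\qquad\Phi'=\sum_zP(z)\log c_z,$$
where $c_z$ normalizes the row.

For any state $\sigma'$ with diagonal entries $\sigma'(y)$, its root fidelity with $W'_z$ is at most $c_z^{-1/2}\sum_y\ell(y|z)\sqrt{\sigma(y)\sigma'(y)}$. Jensen's inequality and $\sum_zP(z)\ell(y|z)=1$ show that $W'$ has $E_0(1)\ge\Phi'$. Hence $P_e(W')\le e^{-n(\Phi'-R)+o(n)}$.

Let $\mathcal S_m$ be the set of $\mathbf y$ for which $\prod_i\ell(y_i|x_{m,i})$ lies within $e^{n(J\pm\delta)}$. Let $b(\mathbf y)$ count the sets $\mathcal S_m$ containing $\mathbf y$. The error bound for $W'$ gives
$$\eta:=\sum_m\sum_{\mathbf y\in\mathcal S_m}\sigma_n(\mathbf y)\big(1-\langle\mathbf y|\Lambda_m|\mathbf y\rangle\big)\le e^{n(2R-2J+3\delta)}.$$
Since $\sum_m\Lambda_m=\mathbb 1$, it follows that
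$$\sum_{\mathbf y:\,b(\mathbf y)\ge2}b(\mathbf y)\sigma_n(\mathbf y)\le2\eta.\tag{13}$$

### D.4 Counting the collisions

Draw $m,m'$ independently and uniformly. At each position, with letters $x,x'$, independently draw an eigenvector $|\nu\rangle$ of $V_x$ and a point $y$ with probability
$$\langle\nu|V_x|\nu\rangle\,|\langle\nu|y\rangle|^2\,\ell(y|x').$$
These probabilities sum to one by D.1.

By D.2 and the law of large numbers, the empirical distributions converge in probability. The limits for $(x,y)$ and $(x',y)$ are $P(x)v(y|x)$ and $P(x')\tau_t(y|x')$. The limit for $(x,\nu)$ is $P(x)\langle\nu|V_x|\nu\rangle$. Thus, with probability tending to one:

- $|\boldsymbol\nu\rangle$ lies in the range of $\Pi_{\mathbf x_m}$;
- $\mathbf y$ lies in $\mathcal S_{m'}$ and in the range of $T$;
- by (12), the observed sequence $(Z(y_i))_i$ is at most $e^{n(\varepsilon+\delta)}$ times as likely under $v(\cdot|\mathbf x_m)$ as under $\sigma_n$.

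Both $\mathcal S_{m'}$ and $b$ depend only on $(Z(y_i))_i$. By (13), the probability that these events hold and $b(\mathbf y)\ge2$ is at most
$$2\eta M^{-1}e^{n(\varepsilon+J+2\delta)}\le e^{n(R+\varepsilon-J+6\delta)}.$$
This tends to zero for small $\delta$.

Split the messages evenly into $C_1,C_2$. Put $A_m=T\Pi_{\mathbf x_m}T$, and let $B_m$ project onto the points of $\mathcal S_m$ in the range of $T$. Let $N$ project onto the points that lie in some $B_m$ with $m\in C_2$ and have $b(\mathbf y)=1$.

With probability at least $1/5$, we have $m\in C_1$, $m'\in C_2$, $b(\mathbf y)=1$, and all the events above. Each such outcome has probability at most
$$M^{-2}e^{-n(S_V-\delta)}e^{n(J+\delta)}|\langle\boldsymbol\nu|\mathbf y\rangle|^2,$$
and $\mathbf y$ determines $m'$. Therefore
$$\sum_{m\in C_1}\operatorname{Tr}[A_mN]\ge\tfrac15M^2e^{n(S_V-J-2\delta)}.$$

Apply Lemma 4(i). Its $B$ terms total at most $2e^{n(S+\delta)}\eta$. This is negligible compared with the last bound when $6\delta<J-R_c$. The $A$ terms and (5) then give
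$$P_e(W)\ge Me^{-n(D+J+7\delta)}.$$
Let $\delta\to0$ and $J\downarrow\max\{R_c,R+\varepsilon\}$. Since $D=E_0(1)-R_c$, this proves (11). ∎
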